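# Tight Bounds for Equivalence Queries of Every Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

Angluin proved that deterministic finite state acceptors cannot be learned in polynomial time from equivalence queries alone. We determine, up to a factor $n^{O(\log n)}$, how many equivalence queries are needed to learn an $n$-state acceptor with hypotheses of size $S$, for every $S\ge n$. Over a two-letter alphabet the answer is $1+(\beta n)^n/\log S$, where $\beta=2.272\ldots$. In particular, learning with polynomially many queries requires hypotheses of doubly exponential size. The upper bound uses deterministic acceptors as hypotheses. The lower bound holds even for randomized learners that propose nondeterministic acceptors or context-free grammars, and its counterexamples have length only $n^{O(1)}\log S$.

## 1 A Trade-off

Fix an alphabet $\Sigma=\{0,1,\ldots,k-1\}$ with $k\ge2$. Constants may depend on $k$, and $\log$ denotes the logarithm to base 2.

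The unknown language, or *target*, is accepted by a complete deterministic finite state acceptor (dfa) with at most $n$ states. In an *equivalence query* the learner proposes a hypothesis. The teacher replies "yes" if the hypothesis defines the target, and otherwise supplies a string that the hypothesis misclassifies. A hypothesis may be a dfa, a nondeterministic acceptor (nfa), or a context-free grammar (cfg) in Chomsky normal form. Its *size* is its number of states or nonterminals.

Angluin [4] showed that no algorithm learns dfas in polynomial time in this model. On the other hand, the majority vote strategy [3, 18] needs only $O(n\log n)$ queries if hypotheses may be arbitrarily large. We ask what can be done with hypotheses of a given size.

**Definition 1** *An $S$-learner is a query strategy, possibly randomized and not necessarily computable, that proposes hypotheses of size at most $S$ until it receives "yes". It may depend on $n$ and $S$. Let $Q(n,S)$ be the least $q$ such that some $S$-learner receives "yes" within $q$ queries with probability at least $1/2$, for every target of at most $n$ states and every teacher.*

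A *structure* is a dfa in which every state is reachable from the start state and no set of accepting states has been specified. Let $T(n)$ be the number of $n$-state structures up to isomorphism. Let $\nu\in(0,1)$ solve $\nu=1-\exp(-k\nu)$, and put $\beta=\nu^{1-k}\exp(k\nu+1-k)$. The enumeration of Korshunov [17], in the form given by Bassino and Nicaud [9], says that

$$T(n)=\Theta\big(\sqrt n\,\beta^n n^{(k-1)n}\big).\tag{1}$$

For $k=2$ we have $\beta=2.272\ldots$. Our result is the following.

**Theorem 2** *There is a constant $c$ such that for all sufficiently large $n$ and all $S\ge n$,*

$$n^{-c\log n}\,\frac{T(n)}{\log S}\ \le\ Q(n,S)\ \le\ n^c\Big(1+\frac{T(n)}{\log S}\Big).$$

*The upper bound is attained by a deterministic learner that proposes only dfas. For the lower bound, let $q$ be the integer part of the left side. For every $S$-learner there are a target and a teacher such that, with probability greater than $1/2$, each of the first $q$ queries receives a counterexample of length at most $n^c\log S$.*

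Thus, apart from the factor $n^{O(\log n)}$, squaring the size of the hypotheses only halves the number of queries. Nondeterminism, grammars and randomization give no further help. Solving for $S$ gives the first of two consequences.

**Corollary 3** *Learning $n$-state dfas with polynomially many equivalence queries requires hypotheses of size $2^{T(n)n^{-O(\log n)}}$, whether they are dfas, nfas or cfgs. Dfas of size $2^{T(n)}$ suffice.*

As in [4], a time bound must hold at every point of a run, with $m$ the length of the longest counterexample received up to that point.

**Corollary 4** *Let $d$ be a constant. If an algorithm learns dfas from equivalence queries in time $\tau(n)(m+1)^d$, using dfas, nfas or cfgs as hypotheses, then $\tau(n)\ge T(n)n^{-O(\log n)}$. Some algorithm learns dfas in time $T(n)(n+m)^{O(1)}$.*

The closest earlier result is that of [4]. Read quantitatively, its proof forces $2^{\Omega(\sqrt n)}$ queries when the hypotheses are dfas of size at most $2^{\epsilon\sqrt n}$, for a small $\epsilon>0$. We know of no published improvement of these exponents. The targets used there contain only strings of length $O(n)$, so dfas of size $2^{O(n)}$ learn them with polynomially many queries. Corollary 4 implies the negative results of [4] for dfas, nfas and cfgs together.

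Hellerstein, Kletenik, Sellie and Servedio [15] prove a trade-off between the number and size of queries for DNF formulas. Balcázar, Díaz, Gavaldà and Watanabe [6] study a different trade-off for dfas, between equivalence and membership queries. General combinatorial characterizations of learning from equivalence queries appear in [12, 13]. Polynomially many queries suffice for dfas if membership queries are allowed [2], or if the teacher's choice of counterexample is suitably restricted [5, 10, 16].

Section 2 proves the upper bounds, which are easy. Section 3 proves the lower bounds.

## 2 Equivalence Queries and DFAs

We apply the majority vote strategy to a few structures at a time.

*Proof of the upper bound in Theorem 2.*

Let $T'$ be the number of structures with at most $n$ states. By (1), $T'=O(nT(n))$. Divide these structures into $\lceil T'/b\rceil$ batches of at most

$$b=\min\{\lfloor\log S/\log n\rfloor,\ T'\}$$

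structures each. A *candidate* of a batch is one of its structures together with a set of accepting states. A batch has at most $b2^n$ candidates.

Process the batches in turn. While the current batch has candidates consistent with all the counterexamples, propose their majority vote, rejecting in case of a tie. This language is accepted by a dfa on the product of the structures in the batch, which has at most $n^b\le S$ states.

Each counterexample removes at least half of the remaining candidates of the batch. A batch therefore takes at most $n+\log b+1=O(n\log n)$ queries. A candidate for the target is never removed, so the learner receives "yes" within $\lceil T'/b\rceil\cdot O(n\log n)$ queries. Q.E.D.

For the algorithm in Corollary 4, take the structures one at a time in order of size. Begin with every state rejecting, and on each counterexample reverse the status of the state it reaches. Abandon the structure if some status would be reversed a second time. A structure for the target is never abandoned, and each structure considered costs at most $n+1$ queries. The structures can be listed in polynomial time apiece, by numbering states in breadth-first order and generating the resulting transition tables lexicographically.

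## 3 Equivalence Queries and CFGs

We use Angluin's method of approximate fingerprints [4]: for each hypothesis we find a string on which it disagrees with almost every member of a fixed class of targets. Here the class has nearly $T(n)$ members, and the number of exceptions is only logarithmic in the size of the hypothesis.

**Lemma 5** *For all sufficiently large $n$ there is a set $H_n$ of at least $T(n)n^{-O(\log n)}$ dfas, each with at most $n$ states, with the following property. For every $S\ge n$ there are integers $t=O(\log S)$ and $m\le n^{O(1)}\log S$ such that every hypothesis $G$ of size at most $S$ has a string $w_G\in\Sigma^m$ on which fewer than $t$ members of $H_n$ agree with $G$.*

We first derive the lower bounds from this lemma. Its proof occupies the three subsections that follow.

*Proof of the lower bound in Theorem 2.*

The teacher answers a hypothesis $G$ with $w_G$ whenever $w_G$ is a counterexample, and otherwise gives any legal reply.

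Fix the learner's random choices, and consider the run in which every hypothesis $G$ is answered with $w_G$. Each of these replies is illegal for at most $t-1$ members of $H_n$. If $q\le|H_n|/2t$, then the first $q$ replies are all legal for a fraction at least

$$1-q(t-1)/|H_n|>1/2$$

of $H_n$. For each such target, the actual run begins with these $q$ replies. Averaging over the random choices gives one target for which this happens with probability greater than $1/2$. The bounds on $|H_n|$, $t$ and $m$ now give the theorem. Q.E.D.

*Proof of the lower bound in Corollary 4.*

We may assume $\tau(n)\le T(n)$. Take $S=2^{n^2}$ and $m=n^{c+2}$, and regard the algorithm's output as one more query. As long as no counterexample is longer than $m$, the time used is at most $\tau(n)(m+1)^d$. For large $n$, every hypothesis proposed in this period has size at most $S$, even after conversion to Chomsky normal form.

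We obtain an $S$-learner by proposing only a fixed one-state dfa after any longer counterexample. By Theorem 2, the algorithm can be forced to make $\lfloor T(n)n^{-c\log n}/n^2\rfloor$ queries within time $\tau(n)(m+1)^d$. Q.E.D.

Each member of $H_n$ will consist of a nearly arbitrary automaton, its core, and $O(\log n)$ control states. Section 3.1 supplies the cores. Section 3.2 shows how the control states let an input string evaluate a polynomial at a field element that identifies the core. Section 3.3 shows that a grammar must confuse two polynomials of low degree, which almost every target tells apart.

### 3.1 Cores

A *core* is a dfa with exactly one accepting state, its *exit*, all of whose transitions lead back to itself. This subsection proves the following.

**Lemma 6** *For all sufficiently large $n$ there are an integer $h=O(\log n)$ and a family of at least $T(n)/(3n^k)$ cores with $n$ states such that*

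1. *in each core, every state is led to the exit by some string of length at most $h$;*
2. *any two of the cores disagree on some string of length at most $h$.*

Write $pw$ for the state reached from $p$ on the string $w$. The *row* of $p$ is the tuple $(p\sigma)_{\sigma\in\Sigma}$. Distinct states with equal rows are *twins*.

The study of short access strings and distinguishing strings in random automata goes back to Trakhtenbrot and Barzdin [20]. Bassino, David and Sportiello [8] identify twins as the main obstruction to minimality when the accepting states are chosen at random. We need a version with a single accepting state, so we give a proof. It uses backward searches, as in [1], and the transfer from unrestricted to reachable automata due to Carayol and Nicaud [11].

**Lemma 7** *For $n\ge2$, a fraction at least $\exp(-1)$ of the $n$-state structures have no twins.*

*Proof.* We may count structures on $\{1,\ldots,n\}$ with start state 1, since each isomorphism class has $(n-1)!$ such labellings. Let $t_d$ be the number with exactly $n-d$ distinct rows.

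Take one with $d\ge1$, and order its states by distance from the start, breaking ties arbitrarily. There are $d$ states $q$ that have an earlier twin $p$. No transition out of such a $q$ is needed for reachability, because a shortest path can use $p$ in its place. We may therefore replace the row of $q$ by any row that does not occur, and obtain a structure counted by $t_{d-1}$. There are at least $n^k-n\ge n(n-1)$ such rows.

The original structure and the choices made can be recovered from the new structure and the pair $(p,q)$. Hence $d\,t_d\le t_{d-1}$, so $t_d\le t_0/d!$. Summing over $d$ proves the lemma. Q.E.D.

A *random table* on $N$ states has $kN$ independent, uniformly distributed transitions. Put $a=\lceil120\ln N\rceil$. For a state $e$, let $A_j=A_j(e)$ be the set of states led to $e$ by some string of length at most $j$. Call $e$ *heavy* if for some $j$ with $1\le j\le2a$,

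$$|A_j|\le N^{0.6}\quad\text{and}\quad|A_j\setminus A_{j-1}|\ge N^{0.5}.\tag{2}$$

**Lemma 8** *With probability $1-O(1/N)$, a random table has the following properties.*

1. *At least $\sqrt N$ states are reachable from each state.*
2. *Every state that is reachable from at least $a$ states is heavy.*
3. *If $e$ is heavy, and $p\ne q$ are not twins, then for some $w$ with $|w|\le3a+1$, exactly one of $pw$ and $qw$ equals $e$.*

*Proof.* Throughout, $N$ is sufficiently large.

*Property 1.* If it fails, some nonempty set of $s<\sqrt N$ states is closed under all transitions. The probability of this is at most

$$\sum_{1\le s<\sqrt N}\binom Ns(s/N)^{ks}\le\sum_{1\le s<\sqrt N}(3s/N)^s=O(1/N).$$

*Property 2.* The probability that some state has at least $d$ incoming transitions is at most $Nk^d/d!$. So, with probability $1-O(1/N)$, no state has more than $\log N$ of them.

Fix $e$, and search backward from it in breadth-first order. To process a discovered state $x$, reveal which undiscovered states have a transition to $x$, and declare them discovered. Given the history, the transitions of the undiscovered states are independent and uniform on the unprocessed states. Thus each undiscovered state is discovered at the next step independently, with probability at least $1-(1-1/N)^2\ge1.9/N$.

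While at most $N^{0.6}$ states have been discovered, the number discovered in a step therefore dominates a binomial variable with parameters $\lceil0.95N\rceil$ and $1.9/N$, whose mean exceeds $1.8$. Let $a\le s\le N^{0.55}$. By the Chernoff bound, the probability that the search processes $s$ states and has then discovered fewer than $1.5s$ is at most $\exp(-s/40)\le N^{-3}$.

When the processed set is $A_j$, the discovered set is $A_{j+1}$. Taking a union bound over $e$ and $s$, we may assume that

$$|A_{j+1}|\ge1.5|A_j|\quad\text{whenever}\quad a\le|A_j|\le N^{0.55}.\tag{3}$$

Suppose $e$ is reachable from at least $a$ states. The sets $A_j$ grow strictly until they stabilize, so $|A_a|\ge a$. By (3), there is a first $j\le2a$ with $|A_j|>N^{0.55}$. Since $|A_j|\le(1+\log N)|A_{j-1}|$, we have both $|A_j|\le N^{0.6}$ and $|A_{j-1}|\ge a$. Now (3) gives $|A_j\setminus A_{j-1}|\ge|A_j|/3\ge N^{0.5}$. Hence $e$ is heavy.

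*Property 3.* Fix $p\ne q$. Let $U_i$ be the union of the sets $\{pw,qw\}$ over all $w$ with $|w|\le i$ and $pw\ne qw$. For $x\in U_i$, call the other member of any such set containing $x$ a *partner* of $x$.

We have $U_0=\{p,q\}$, and $U_{i+1}$ is determined by the rows of the states in $U_i$. Expose the transitions out of $U_0$ one at a time, then those out of $U_1\setminus U_0$, and so on. An exposed transition is a *collision* if it leads to $p$, to $q$, or to the endpoint of a transition exposed earlier.

For $2\le u\le N^{0.7}$, let $d=\lfloor u/10\rfloor+3$. The probability of at least $d$ collisions among the first $ku$ exposures is at most

$$\binom{ku}{d}(2ku/N)^d\le(60k^2u/N)^d.$$

This is $O(N^{-3})$ for $u<100$, and $O(N^{-3.9})$ for $u\ge100$. Sum over $u$, $p$ and $q$. With probability $1-O(1/N)$, for every pair and every such $u$, the first $ku$ exposures include at most $u/10+2$ collisions.

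Suppose this holds and $p,q$ are not twins. If $U_1=U_0$, then each letter $\sigma$ has either $p\sigma=q\sigma$, which causes at least one collision, or $\{p\sigma,q\sigma\}=\{p,q\}$, which causes two. There are at least two letters and at most two collisions, so $p$ and $q$ would be twins. Hence $|U_1|\ge3$.

Now let $u=|U_i|$ satisfy $3\le u\le N^{0.7}$, and let $\kappa$ count the collisions among the transitions out of $U_i$. The set $U_0\cup U_i\Sigma$ contains $U_i$ and has $2+ku-\kappa$ elements. At least $u+2-\kappa$ of these lie outside $U_i$, and all but at most $\kappa$ of the latter are endpoints of exactly one transition out of $U_i$. Such an endpoint $x\sigma$ belongs to $U_{i+1}$, because a partner $y\in U_i$ of $x$ has $y\sigma\ne x\sigma$. Therefore

$$|U_{i+1}|-|U_i|\ge u+2-2\kappa\ge0.8u-2\ge u/8.$$

Stop the exposure at the first $i$ with $|U_i|>N^{0.7}$, when exactly the rows of $U_{i-1}$ have been exposed, and put $X=U_i\setminus U_{i-1}$. Call the exposure *successful* if it stops with $i\le a$ and $|X|\ge N^{0.7}/9$. We have shown that, with probability $1-O(1/N)$, it is successful for all pairs that are not twins.

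Next fix $p,q,e$ and $1\le j\le2a$. Condition only on a successful outcome of the exposure from $p,q$, and on values of $A_0(e),\ldots,A_j(e)$ that satisfy (2). These conditions constrain each row separately, so the rows remain independent. For $x\in X\setminus A_j$, the only constraint is that no transition of $x$ enters $A_{j-1}$. By (2), the probability that such an $x$ belongs to $A_{j+1}$ lies between $N^{-0.5}$ and $1/2$.

Using the exposed rows, choose a partner $y(x)\in U_i$ for each $x\in X\setminus A_j$. There is a set $X'\subseteq X\setminus A_j$ such that $y(x)\notin X'$ for all $x\in X'$, and

$$|X'|\ge|X\setminus A_j|/4\ge N^{0.7}/40.$$

To see this, color all states red or blue at random and keep the red $x$ for which $y(x)$ is blue. The expected number kept is $|X\setminus A_j|/4$.

Fix $X'$ and reveal all rows outside it. This determines which of the $y(x)$, for $x\in X'$, belong to $A_{j+1}$. The probability that every $x\in X'$ agrees with $y(x)$ about membership in $A_{j+1}$ is at most

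$$(1-N^{-0.5})^{|X'|}\le\exp(-N^{0.2}/40).$$

If some $x$ disagrees, a string of length at most $j+1$ leads exactly one of $x$ and $y(x)$ to $e$. Prefixing a string of length at most $a$ that leads $\{p,q\}$ to $\{x,y(x)\}$ gives the required $w$. A union bound over $p,q,e,j$ finishes the proof. Q.E.D.

*Proof of Lemma 6.*

Take a random table on $N=\lceil n/\nu\rceil$ states, with start state 1. Each $n$-state structure occurs as its reachable part with the same probability,

$$(N-1)(N-2)\cdots(N-n+1)\,N^{-kn}.$$

By (1) and Stirling's formula, $T(n)$ times this probability is $\Theta(n^{-1/2})$; see also [11]. Thus all but a fraction $O(n^{-1/2})$ of the $n$-state structures are reachable parts of tables with the properties in Lemma 8. By Lemma 7, for large $n$ at least $T(n)/3$ of these have no twins. Let $M$ be one of them, fix such a table for it, and put $b=3a+2$.

Every state $p$ of $M$ reaches every heavy state within $b$ steps. Indeed, property 1 gives a letter $\sigma$ with $p\sigma\ne p$, and property 3 applies to $p$ and $p\sigma$. A state of $M$ at distance at least $a$ from the start is heavy by property 2. Consequently every state of $M$ is within distance $b$ of the start.

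Choose a strongly connected component of $M$ that no transition leaves. By properties 1 and 2, all its states are heavy. Let $e$ be one of them at greatest distance from the start. No shortest path from the start uses a transition out of $e$. Turn $M$ into a core with exit $e$ by redirecting these $k$ transitions to $e$. Every state is still within distance $b$ of the start, and still reaches $e$ within $b$ steps.

Any two states $p\ne q$ of the core are distinguished by a string of length at most $b$. Take $w$ from property 3, and let $w'$ be its shortest prefix that leads at least one of $p,q$ to $e$ in $M$. It cannot lead both to $e$, since $pw\ne qw$. Neither run on $w'$ uses a redirected transition, so $w'$ distinguishes $p$ from $q$ in the core.

Put $h=2b+1$. Strings $u,u'$ of length at most $b+1$ reach the same state of the core exactly when $uw$ and $u'w$ are classified alike for all $|w|\le b$. Since every state is reached within $b$ steps, the classification of the strings of length at most $h$ determines the core up to isomorphism. Finally, each core comes from at most $n^k$ structures. Keeping one core of each isomorphism type proves the lemma. Q.E.D.

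### 3.2 Strings as programs

Let $\mathcal B$ be the family of Lemma 6 for

$$n_0=n-\lceil c_0\log n\rceil$$

states, where the constant $c_0$ is chosen below, and let $h=O(\log n)$ be its length bound. By (1),

$$|\mathcal B|\ge T(n)n^{-O(\log n)}.$$

We attach the same control states to every core, so that input strings act as branching programs whose variables describe the core. Making a dfa carry out a computation on suitably encoded inputs is an idea familiar from the reductions of Pitt and Warmuth [19].

Call a string *quiet* if it has no run of more than $h$ zeros.

**Lemma 9** *There is a quiet string $z$ of length $n^{O(1)}$ that leads every state of every core in $\mathcal B$ to the exit.*

*Proof.* Concatenate $\lceil k^h\ln(2n|\mathcal B|)\rceil$ independent blocks $w1$, with $w$ uniform in $\Sigma^h$. From any state, a block leads to the exit with probability at least $k^{-h}$. The probability that the whole string fails for some state of some core is therefore at most $1/2$. The length is polynomial because $k^h=n^{O(1)}$ and $\log|\mathcal B|=O(n\log n)$. Q.E.D.

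**The targets.**

Let $V=\{1,\ldots,5\}\times\{0,1\}^3$. We call the four components of an element of $V$ its *position*, *sum*, *memory* and *flag*. Let $V'=\{v':v\in V\}$ be a disjoint copy of $V$, and put

$$\Lambda=V\cup V'\cup\{\mathrm{early},\mathrm{late}\}.$$

List all maps from $\Lambda$ to $\Lambda\cup\{\mathrm{in}\}$ as $\psi_1,\ldots,\psi_K$, where $\psi_1$ sends late to early and fixes everything else. The number $K$ is an absolute constant.

For $B\in\mathcal B$, the dfa $M_B$ has the states of $B$ and the *control states* $(\rho,i)$, where $\rho\in\Lambda$ and $0\le i\le h+K$. Write $[\rho]$ for $(\rho,0)$, and $[\mathrm{in}]$ for the start state of $B$. The transitions are as follows.

1. The exit of $B$ goes to $[\mathrm{late}]$ on every letter. The other states of $B$ keep their transitions.
2. On 0, the state $(\rho,i)$ goes to $(\rho,\min\{i+1,h+K\})$.
3. On any other letter, $(\rho,i)$ goes to $[\rho]$ if $i\le h$, and to $[\psi_{i-h}(\rho)]$ if $i>h$.

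The start state is $[(1,0,0,0)]$. The accepting states are those $[v]$ for which $v\in V$ has flag 0.

There are $|\Lambda|(h+K+1)=O(\log n)$ control states, and the implied constant does not depend on $c_0$. Choose $c_0$ so that $M_B$ has at most $n$ states, and define

$$H_n=\{M_B:B\in\mathcal B\}.$$

The *command* $0^{h+j}1$ leads $[\rho]$ to $[\psi_j(\rho)]$ for every $\rho\in\Lambda$. A quiet string that is empty or ends in 1 leads each such $[\rho]$ to itself.

**Instructions.**

For $|u|\le h$, let $x_u(B)$ be 1 if the core $B$ accepts $u$, and 0 otherwise.

**Lemma 10** *For every $u$ with $|u|\le h$ and all maps $\varphi_0,\varphi_1:V\to V$, there is a string of length $n^{O(1)}$ that leads $[v]$ to $[\varphi_{x_u(B)}(v)]$ in $M_B$, for all $v\in V$ and all $B\in\mathcal B$.*

*Proof.* Consider the string

$$P_u=u\,1\,0^{h+1}1\,z\,1.$$

It leads $[\rho]$ to itself for each $\rho\in V\cup V'$, since $u1$ and $z1$ are quiet and $\psi_1$ fixes $\rho$. We claim that it leads $[\mathrm{in}]$ to $[\mathrm{early}]$ if $x_u(B)=1$, and to $[\mathrm{late}]$ otherwise.

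If $x_u(B)=1$, the run reaches the exit within $|u|$ letters, and so is at $[\mathrm{late}]$ after $u1$. The command $0^{h+1}1$ takes it to $[\mathrm{early}]$, where $z1$ leaves it.

If $x_u(B)=0$, the run first reaches the exit after at least $|u|+1$ letters, and no later than the end of $z$. The next letter takes it to $[\mathrm{late}]$. By then at least one of the $h+1$ displayed zeros has been read. The unread suffix is therefore quiet, and is empty or ends in 1. This proves the claim.

Now, for each $v\in V$ in turn, write the following three strings:

1. the command that sends $v$ to in and fixes the rest of $\Lambda$;
2. the string $P_u$;
3. the command that sends late to $\varphi_0(v)'$ and early to $\varphi_1(v)'$, and fixes the rest of $\Lambda$.

A run starting at $[v]$ is returned to $[v]$ by each round before the one for $v$. That round takes it to $[\varphi_{x_u(B)}(v)']$, which later rounds preserve. Finish with a command that removes the primes. Q.E.D.

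Taking $\varphi_0=\varphi_1$ lets us apply any fixed map from $V$ to $V$.

**Arithmetic.**

Let $\ell$ be the least number of the form $2\cdot3^j$ that is at least the number of strings of length at most $h$. Then $\ell=n^{O(1)}$, and

$$F=\mathbb F_2[Y]/(Y^\ell+Y^{\ell/2}+1)$$

is a field with $2^\ell$ elements [14]. We identify its elements with their $\ell$ coefficient bits. Let $\alpha_B\in F$ consist of the bits $x_u(B)$, in a fixed order, padded with zeros. By Lemma 6, the elements $\alpha_B$ are distinct.

We use two published results.

* Healy and Viola [14]: in this representation of $F$, the power $\alpha^d$ can be computed from $\alpha$ and an $\ell$-bit integer $d$ by threshold circuits of constant depth and size $\ell^{O(1)}$. Hence it can be computed by Boolean circuits of fan-in two and depth $O(\log\ell)$.
* Barrington [7]: a Boolean circuit of fan-in two and depth $D$ can be simulated by a sequence of at most $4^D$ instructions, each of which selects one of two permutations of $\{1,\ldots,5\}$ according to one input bit. The composition is the cycle $(1\,2\,3\,4\,5)$ if the circuit outputs 1, and the identity otherwise.

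**Lemma 11** *For all $\gamma\in F$, $d\ge0$ and $1\le i\le\ell$, there is a string with the following effect in every $M_B$. Started at $[v]$, where $v\in V$ has position 1, it adds the $i$th bit of $\gamma\alpha_B^d$ to the sum, modulo 2, and leaves the other components unchanged. Its length is $n^{O(1)}$, uniformly in $\gamma$, $d$ and $i$.*

*Proof.* Since $\alpha^{2^\ell}=\alpha$ on $F$, we may assume $d<2^\ell$. Multiplication by $\gamma$ is linear over $\mathbb F_2$, so the required bit is a parity of bits of $\alpha_B^d$. It therefore has a circuit of depth $O(\log\ell)$ in the variables $x_u(B)$.

Use Lemma 10 to carry out Barrington's instructions on the position. The position becomes 2 if the bit is 1, and returns to 1 otherwise. Then apply the fixed map that complements the sum when the position is 2, and resets the position to 1. Q.E.D.

Let $\lambda=n^{O(1)}$ be an integer bounding the lengths in Lemmas 10 and 11.

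**Test strings.**

Let $t\ge1$, and let $\mathcal P$ be the set of polynomials over $F$ of degree less than $t$. Thus $|\mathcal P|=2^{\ell t}$. Put $r=16\ell$. We associate a string $W(g)$ with every array

$$g=(g_{s,j}),\qquad g_{s,j}\in\mathcal P,\quad1\le s\le4\ell,\quad1\le j\le r.$$

The string consists of $4\ell$ *segments*, arranged in $\ell$ consecutive *groups* of four. Segment $s$ consists of the *cells* $(s,1),\ldots,(s,r)$. The cells with second index $j$ form *column* $j$.

Suppose segment $s$ is in group $i$. Cell $(s,j)$ adds the $i$th bit of $g_{s,j}(\alpha_B)$ to the sum, using Lemma 11 once for each of the $t$ monomials. The last cell of the segment then applies one further fixed map. If the segment is the first of its group, this map copies the sum to the memory. Otherwise it sets the flag to 1 if the sum differs from the memory. In both cases it then resets the sum to 0. The flag is never reset.

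Pad each cell with 1's to length $(t+1)\lambda$. We fix these strings so that the contents of cell $(s,j)$ depend only on $s$, $j$ and $g_{s,j}$. Every $W(g)$ has length

$$m=64\ell^2(t+1)\lambda\le n^{c_1}t,\tag{4}$$

for a constant $c_1$. The construction gives the following.

**Lemma 12** *$M_B$ accepts $W(g)$ if and only if, for every $i$, the $i$th bit of $\sum_jg_{s,j}(\alpha_B)$ is the same for all four segments $s$ of group $i$.*

For $f=(f_1,\ldots,f_r)\in\mathcal P^r$, let $W_f$ be the test string with $g_{s,j}=f_j$ for all $s$ and $j$. Every member of $H_n$ accepts every $W_f$.

### 3.3 Cutting parse trees

Angluin [4] compares repeated copies of a string and exchanges pieces between their parse trees. We do the same, with a decomposition in which the number of pieces does not depend on the length of the string.

Let $G$ be a cfg in Chomsky normal form. Fix a division of the positions $1,\ldots,m$ into $R\ge2$ nonempty consecutive segments, and consider a parse tree for a string of length $m$. The *span* of a node is the set of segments met by its yield. *Mark* a node if its span contains at least two segments and it is either the root or has a different span from its parent. In particular, the root is marked.

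Assign each position to its nearest marked ancestor. The positions assigned to a marked node form its *piece*, which may be empty. The *signature* of the tree is the set of triples

$$(\text{nonterminal},\ \text{first position},\ \text{last position})$$

of its marked nodes. The signature determines the pieces, since each position is assigned to the smallest listed interval containing it.

**Lemma 13** *There are fewer than $2R$ marked nodes, and each piece meets at most two segments. If $w,w'\in\Sigma^m$ have parse trees with the same signature, then $G$ generates every string obtained by taking each piece either from $w$ or from $w'$.*

*Proof.* Associate with each marked node the nonempty set of segment boundaries lying strictly inside its yield. Incomparable nodes receive disjoint sets. If one marked node is a proper descendant of another, its set is a proper subset of the other's, because its span differs from that of its parent. We thus have distinct nonempty subsets of an $(R-1)$-element set, any two of which are nested or disjoint. Such a family has at most $2(R-1)-1$ members.

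Given a position, let $v$ be its lowest ancestor whose span contains at least two segments. The child of $v$ containing the position meets only one segment, and contains the first or last position of the yield of $v$. So the position lies in the first or last segment of the span of $v$. Its nearest marked ancestor has the same span as $v$. Hence each piece lies within the first and last segments of the span of its marked node.

For the last assertion, consider a triple of the common signature, with nonterminal $A$. Each tree gives a derivation from $A$ of the letters in its piece, interleaved with the nonterminals of the maximal marked proper subintervals. Those nonterminals and subintervals are the same in both trees. We may therefore choose either derivation for each triple, and compose the chosen derivations from the root downward. Q.E.D.

*Proof of Lemma 5.*

The class $H_n$ was defined in Section 3.2 and has the required cardinality. Given $S\ge n$, let

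$$t=\lceil(16c_1+9)\log S\rceil,$$

and form the test strings for this $t$. By (4), $m\le n^{O(1)}\log S$ and $m\le S^{c_1}t$. For sufficiently large $n$, uniformly in $S\ge n$,

$$8\log(2Sm^2)\le(16c_1+8)\log S+16\log t+8<t.\tag{5}$$

A dfa or nfa with $S$ states has an equivalent cfg in Chomsky normal form with at most $S+k+1\le2S$ nonterminals. It therefore suffices to consider a cfg $G$ of size at most $2S$.

If $G$ fails to generate some $W_f$, take that string as $w_G$. No member of $H_n$ agrees with $G$ on it.

Otherwise choose, for each $f\in\mathcal P^r$, a parse tree of $W_f$. Apply Lemma 13 with $R=4\ell$. By (5), the number of possible signatures is at most

$$(2Sm^2)^{8\ell}<2^{\ell t}=|\mathcal P|.$$

Hence one signature is shared by more than $|\mathcal P|^{r-1}$ tuples $f$.

The intervals in this signature have fewer than $16\ell=r$ ends. So there is a column $j$ such that no end falls strictly inside a cell of column $j$. Each cell of this column lies within one piece, and by Lemma 13 no piece contains more than two of them. Among the more than $|\mathcal P|^{r-1}$ tuples with this signature, there are two, $f$ and $f'$, that differ in coordinate $j$ and nowhere else.

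Say that a piece *serves* a group if it contains one of that group's cells in column $j$. Any $d$ groups have $4d$ such cells, and so are served by at least $2d$ pieces. By Hall's marriage theorem, applied to two copies of each group, we can assign to each group two pieces that serve it, with no piece assigned twice.

Form $w_G$ by taking the first piece assigned to each group from $W_{f'}$, and all other pieces from $W_f$. By Lemma 13, $G$ generates $w_G$.

The strings $W_f$ and $W_{f'}$ coincide outside column $j$, and no cell of that column has been split. Thus $w_G=W(g)$ for an array with $g_{s,j'}=f_{j'}$ when $j'\ne j$, and $g_{s,j}\in\{f_j,f'_j\}$. Both $f_j$ and $f'_j$ occur in every group. By Lemma 12, if $M_B$ accepts $w_G$, then $f_j(\alpha_B)$ and $f'_j(\alpha_B)$ agree in all $\ell$ bits. That is,

$$(f_j-f'_j)(\alpha_B)=0.$$

The polynomial $f_j-f'_j$ is nonzero and has degree less than $t$, and the elements $\alpha_B$ are distinct. So fewer than $t$ members of $H_n$ accept $w_G$. This proves Lemma 5 and completes the proof of Theorem 2. Q.E.D.

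## 4 Comments

The length of the counterexamples in Theorem 2 is optimal up to a factor polynomial in $n$. If $S\ge k^{m+1}$, a dfa of size at most $S$ can classify the strings of length at most $m$ in any prescribed way. The learner can then follow the majority vote of all remaining candidates on these strings, and receives only $O(n\log n)$ counterexamples of length at most $m$. To force more queries than that, the teacher must use strings of length $\Omega(\log S)$.

The quantity that governs the problem is the number of structures. The number of languages accepted by $n$-state dfas is larger by a factor of order $2^n$ [8], but Section 2 shows that the accepting states cost only polynomially many queries once a structure is fixed.

The only superpolynomial loss in our proof comes from setting aside $O(\log n)$ of the $n$ states as control states. We do not know whether the factor $n^{O(\log n)}$ in Theorem 2 can be replaced by a polynomial.

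The lower bounds use no complexity assumption and place no limit on computation between queries. They do use the teacher's freedom to choose counterexamples, which need not be shortest ones.
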